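# Existence of the Mean and Covariance on Unimodular Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many moments of the logarithm can be guaranteed on connected unimodular matrix Lie groups with a surjective exponential map. We construct a 9-dimensional group in this class with no covariance and a 12-dimensional one with no mean. The defining integrals fail to converge absolutely for every branch of the logarithm, every center, and every density that is bounded below on compact sets. This includes Brownian motion at every positive time. The examples are groups of $r$-jets of curves in $SU(2)$, whose critical moment order is exactly $3/r$.

We also prove converse bounds for densities that decay faster than every exponential. On every $N$-dimensional group in the class, the shortest logarithm has finite moments of all orders below $1/N$. If the group is the semidirect product of a simply connected $s$-step nilpotent group and a compact group, the same holds below $3/s$. The first bound is optimal up to a constant factor for $N\ge6$, and the second is optimal.

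**Index Terms.** Uncertainty propagation, matrix Lie group, group-theoretic mean, logarithm, heavy tails

## I. Introduction

A filter on a Lie group usually describes a random state $g$ by a mean $\mu$ and the covariance of $\log(g\mu^{-1})$. Ye, Jayaraman and Chirikjian [1] derived propagation equations for these quantities, and for all higher moments, on unimodular matrix Lie groups with a surjective exponential map. They anticipate that high moments may eventually diverge, and state their result for a short time [1, Thm. 4]. This paper asks which of the moments are finite in the first place.

Existing work secures finiteness by an additional hypothesis. The group mean in [2] is constructed for localized data. The derivation in [3] assumes that the density is supported in the exponential chart, and [4] stops the diffusion when it leaves a small ball. The survey [5] observes that a mean may not exist on $SL(2,\mathbb R)$, where the exponential map misses a set of positive measure. The recent expansion in [6] assumes a finite sixth moment of the logarithm and verifies it on $SO(3)$, $SE(2)$ and $SE(3)$.

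In Lie theory, much is known about when the exponential map is surjective [7]. The closest results to ours are those of Wüstner [8] and Dani [9] for solvable groups. There, surjectivity forces each element to have a logarithm at which the exponential map is regular, so the shortest logarithm is locally bounded. Our resonant cosets, defined below, record where Dani's criterion fails on a maximal torus. It is also well known that a fixed branch of the matrix logarithm is ill-conditioned near its cut [10], but that effect can often be removed by changing the branch. We know of no earlier example in this class where the mean or covariance fails to exist for every branch.

This paper contributes such examples together with matching positive results. For the group of $r$-jets of curves in any compact connected group, we compute the exact tail exponent of the shortest logarithm. For densities bounded below on compact sets, this gives groups with no covariance or no mean, however short the time. For rapidly decaying densities, we show that no group in the class is worse, up to a constant factor in the exponent, than the jet example of about the same dimension. The obstruction also reaches groups named in [1]: on the tangent and cotangent groups of $SO(n)$ and $SE(n)$ with $n\ge4$, the sixth moment is infinite.

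Section II fixes the definitions. Section III states the general theorems, and Section IV applies them to rotations and rigid-body motions. Section V concludes, and the longer proofs are in the Appendix.

## II. Background

### A. Logarithms and moments

Let $G$ be a connected unimodular matrix Lie group of dimension $N$, with Lie algebra $\mathfrak g$ and Haar measure $dg$. Fix a norm $|\cdot|$ on $\mathfrak g$, and let $d(g)$ be the distance from the identity in a left-invariant Riemannian metric. The letters $c$ and $C$ denote positive constants that may change between occurrences.

A *branch* is a Borel map $\log:G\to\mathfrak g$ with $\exp(\log g)=g$ almost everywhere. For a density $f$ and a center $\mu\in G$, put $\rho(k)\doteq f(k\mu)$ and $\langle\varphi\rangle\doteq\int_G\varphi\rho\,dk$. The mean and covariance in [1] are defined by

$$\langle \log\rangle=0,\qquad \Sigma=\langle (\log^\vee)(\log^\vee)^T\rangle, \tag{1}$$

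where $\vee$ denotes coordinates in a basis of $\mathfrak g$. We treat all branches at once through

$$\ell(g)\doteq\min\{|X|:\exp X=g\},$$

with $\ell(g)=\infty$ if there is no such $X$. Every branch satisfies $|\log|\ge\ell$. The function $\ell$ is lower semicontinuous, and a Borel selection of minimizers gives a *shortest branch*, which is the usual logarithm near the identity. Changing the norm, or conjugating by elements of a compact set, changes $\ell$ by at most a constant factor.

We use two conditions on a density:

- It is *positive* if it is bounded below by a positive constant on each compact set.
- It is *rapidly decaying* if it is at most $C_ae^{-a\,d(g)}$ for every $a>0$.

Both pass from $f$ to $\rho$ for every $\mu$. Consider the Fokker–Planck equation of [1],

$$\frac{\partial f}{\partial t}=E^l_i(h_if)+\frac12(HH^T)_{ij}E^l_iE^l_jf,\qquad f(g,0)=\delta(g), \tag{2}$$

where $E_i^l$ are the left Lie derivatives. If the coefficients are smooth and $H(t)$ is invertible, the solution is positive for each $t>0$ by the strong maximum principle. For Brownian motion, where $h=0$ and $H$ is the identity, it is also rapidly decaying [11].

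The *critical order* $p^*(G)$ is the supremum of the $p$ such that $\langle\ell^p\rangle<\infty$ for every rapidly decaying $\rho$. We write $\mathbb P$ for probability under $\rho$. Suppose that every positive density satisfies $\mathbb P(\ell>R)\ge cR^{-q}$ for large $R$. Then $p^*\le q$, and for these densities the $q$th absolute moment is infinite for every branch and every center.

Our upper bounds construct logarithms by continuation. Put $\psi(z)\doteq z/(e^z-1)$, so that $\psi(ad_X)$ is the inverse left Jacobian $J_l^{-1}(X)$.

**Lemma 1.** *Let $\mathfrak n$ be a nilpotent ideal of $\mathfrak g$ and $X\in\mathfrak g$. The eigenvalues of $ad_{X+Y}$, on $\mathfrak g$ or on $\mathfrak n$, do not depend on $Y\in\mathfrak n$. If none of those on $\mathfrak n$ lies in $2\pi i\mathbb Z\setminus\{0\}$, then for $\nu\in\mathfrak n$ the solution of*

$$\frac{dY}{du}=\psi(ad_{X+Y}|_{\mathfrak n})\,\nu,\qquad Y(0)=0, \tag{3}$$

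*satisfies $\exp(X+Y(u))=\exp(u\nu)\exp X$ as long as it exists.*

*Proof.* The map $ad_Y$ is zero on the successive quotients of $\mathfrak g\supset\mathfrak n\supset[\mathfrak n,\mathfrak n]\supset\cdots$, which gives the first claim. By the definition of $J_l$, the curve $g(u)=\exp(X+Y(u))$ satisfies $\dot gg^{-1}=\nu$. ∎

### B. Resonant cosets

Suppose $G=\mathcal N\rtimes K$, where $K$ is compact and connected and $\mathcal N$ is simply connected and nilpotent, with Lie algebra $\mathfrak n$. Let $T$ be a maximal torus of $K$, with Lie algebra $\mathfrak t$. Let $\Phi$ be the set of roots and $\Lambda$ the set of weights of $T$ on $\mathfrak n_{\mathbb C}$. For $\gamma=\exp X\in T$, write $\gamma^\lambda=e^{i\lambda(X)}$.

For $I\subseteq\Lambda$, let $T_I\doteq\{\gamma\in T:\gamma^\lambda=1\text{ for all }\lambda\in I\}$. A *resonant coset* is a connected component $\mathcal C$ of some $T_I$ that does not contain the identity. For such a coset,

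$$W\in\mathfrak t,\ \exp W\in\mathcal C\quad\Longrightarrow\quad\lambda(W)\in2\pi\mathbb Z\setminus\{0\}\ \text{ for some }\lambda\in I. \tag{4}$$

Otherwise $\exp(uW)$ would join $\mathcal C$ to the identity inside $T_I$. Define

$$\kappa(\mathcal C)\doteq\operatorname{codim}_T\mathcal C+\#\{\alpha\in\Phi:\gamma^\alpha=1\text{ for all }\gamma\in\mathcal C\}.$$

Let $\kappa$ be the minimum over the finitely many resonant cosets, with $\kappa=\infty$ if there are none.

A point of $\mathcal C$ is *generic* if every root or weight that is trivial at that point is trivial on all of $\mathcal C$. Generic points are dense in $\mathcal C$. A point of $T$ is *regular* if no root is trivial at it.

## III. Moments of the Logarithm on Unimodular Lie Groups

### A. A bound for the whole class

Surjectivity of the exponential map always guarantees some fractional moment.

**Theorem 1.** *Let $G$ be a connected unimodular matrix Lie group of dimension $N$ with a surjective exponential map. For every rapidly decaying density and every $0<p<1/N$, we have $\langle\ell^p\rangle<\infty$.*

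*Proof.* The proof is in Appendix A. ∎

### B. Semidirect products with a compact group

The groups listed in [1] all have the form of Section II-B. For this form, the nilpotency step replaces the dimension.

**Theorem 2.** *Let $G=\mathcal N\rtimes K$, with $K$ compact and connected and $\mathcal N$ simply connected and nilpotent of step at most $s$, where $s\ge1$.*

1. *Let $\rho$ be rapidly decaying. If $\kappa<\infty$, then $\mathbb P(\ell>R)\le CR^{-\kappa/s}$. If $\kappa=\infty$, all moments of $\ell$ are finite.*
2. *If $\rho$ is positive and $\kappa<\infty$, then $\mathbb P(\ell>R)\ge cR^{-\kappa}$ for large $R$.*
3. *If the exponential map is surjective, then $\kappa\ge3$.*

*In particular, $\kappa/s\le p^*(G)\le\kappa$, and surjectivity implies $p^*(G)\ge3/s$.*

*Proof.* The proof is in Appendix B. ∎

Part 3 is essentially the criterion of [8], [9], applied at the regular points of $T$. We obtain it from the estimate that proves part 2.

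### C. Jet groups

Let $K$ be a compact connected matrix group with Lie algebra $\mathfrak k$, and let $r\ge1$. The *jet group* $K^{(r)}$ consists of the Taylor polynomials

$$g(\tau)=g_0+g_1\tau+\cdots+g_r\tau^r$$

of smooth curves in $K$, multiplied modulo $\tau^{r+1}$. It is a group of block triangular Toeplitz matrices, of dimension $(r+1)\dim K$. For example, $K^{(1)}$ is the tangent group $TK$.

For a vector space $V$, write $V[\tau]$ for the $V$-valued polynomials modulo $\tau^{r+1}$. The Lie algebra of $K^{(r)}$ is $\mathfrak k[\tau]$, and exponentials are computed along the curve. We have $K^{(r)}=\mathcal N\rtimes K$ with $\mathfrak n=\tau\mathfrak k[\tau]$, which has step at most $r$. Hence $K^{(r)}$ is unimodular and $\Lambda=\Phi\cup\{0\}$. The number $\kappa$ therefore depends only on $K$, and we denote it by $\kappa(K)$.

**Theorem 3.** *The exponential map of $K^{(r)}$ is surjective. If $\kappa(K)<\infty$, then every positive density satisfies*

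$$\mathbb P(\ell>R)\ge cR^{-\kappa(K)/r}\quad\text{for large }R.$$

*Together with Theorem 2, this gives $p^*(K^{(r)})=\kappa(K)/r$.*

*Proof.* The proof is in Appendix C. ∎

## IV. Moments for Rotations and Rigid-Body Motions

### A. Jets of unit quaternions

An element of $SU(2)^{(r)}$ is a unit quaternion together with its first $r$ derivatives. The only resonant coset is $\{-1\}$. It has codimension one and both roots are trivial on it, so $\kappa(SU(2))=3$.

**Corollary 3.1.** *On $SU(2)^{(r)}$, which has dimension $3r+3$, take any positive density, any center and any branch. The absolute moments of order $p\ge3/r$ are infinite. In particular:*

- *on the 9-dimensional group $SU(2)^{(2)}$, the covariance in (1) does not exist;*
- *on the 12-dimensional group $SU(2)^{(3)}$, the integral defining the mean is not absolutely convergent for any $\mu$.*

*For rapidly decaying densities, the shortest branch has finite moments of every order $p<3/r$.*

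The mechanism is visible in a short calculation. Let $Y(\tau)$ be a jet of pure quaternions with $0<|Y(0)|<\pi$. The logarithms of $-\exp Y(\tau)$ are

$$Y(\tau)+(2m+1)\pi\,\frac{Y(\tau)}{|Y(\tau)|},\qquad m\in\mathbb Z.$$

For $Y=\varepsilon\mathbf k+\tau\mathbf i$, the axis $Y/|Y|$ turns on the time scale $\varepsilon$, and its $r$th Taylor coefficient is a nonzero multiple of $\varepsilon^{-r}$. No choice of $m$ removes this term, because $2m+1\neq0$. The quaternions within distance $\varepsilon$ of $-1$ have volume of order $\varepsilon^3$, which accounts for the exponent $3/r$.

These examples show that both general bounds are sharp.

**Corollary 3.2.** *Among connected unimodular matrix Lie groups with a surjective exponential map, the following hold.*

1. *The infimum $p_N$ of $p^*(G)$ over groups of dimension $N\ge6$ satisfies*
$$\frac1N\le p_N\le\frac9{N-5}.$$
2. *The minimum of $p^*(G)$ over the semidirect products in Theorem 2 of step at most $s$ is exactly $3/s$.*

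*Proof.* The lower bounds are Theorems 1 and 2. For the first upper bound, take $SU(2)^{(r)}\times\mathbb R^j$ with $r=\lfloor N/3\rfloor-1$ and $j=N-3r-3$. A logarithm in the product projects to a logarithm in the first factor, so $p^*\le3/r\le9/(N-5)$. For the second, take $SU(2)^{(s)}$. ∎

Thus, for these semidirect products and rapidly decaying densities, a finite second moment is guaranteed exactly when $s=1$. A finite first moment is guaranteed exactly when $s\le2$.

### B. Tangent and cotangent groups

**Proposition 1.** *The critical orders of the groups in the following table are as shown. In the last three rows $n\ge4$, and the sixth moment is infinite for every positive density, every center and every branch.*

| Group | Critical order $p^*$ |
|---|---|
| $SO(n)$, $SE(n)$, $SO(3)\times\mathbb R^3$ | $\infty$ |
| Tangent and cotangent groups of $SO(n)$ and $SE(n)$, $n\le3$ | $\infty$ |
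| $TSO(n)\cong T^*SO(n)$ | $6$ |
| $TSE(n)$, $T^*SE(n)$ | between $3$ and $6$ |
| $SO(n)^{(r)}$ | $6/r$ |

*Proof.* All these groups are semidirect products with $K=SO(n)$. The step is one for $TSO(n)$ and at most two for $TSE(n)$ and $T^*SE(n)$. Let $\theta_i$ be the rotation angles on $T$.

In the first two rows, the only possible nonzero weights are $\pm\theta_i$. Every $T_I$ is then connected, so $\kappa=\infty$.

In the other rows, the nonzero weights have the form $\pm\theta_i$ or $\pm\theta_i\pm\theta_j$, and they include all roots. Suppose at most one angle of $\gamma$ equals $\pi$, and choose all angles in $(-\pi,\pi]$. No weight then takes a value in $2\pi\mathbb Z\setminus\{0\}$, so by (4) the point $\gamma$ lies in no resonant coset.

Each resonant coset is therefore covered by the finitely many sets $\{\theta_i=\theta_j=\pi\}$. Being a connected analytic manifold, it lies in one of them. It has codimension at least two, and the four roots $\pm\theta_i\pm\theta_j$ are trivial on it. Hence $\kappa\ge6$.

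Equality holds for $\{\theta_1=\theta_2=\pi\}$, which is a component of $T_I$ for $I=\{\theta_1+\theta_2,\theta_1-\theta_2\}$. Theorems 2 and 3 finish the proof. ∎

### C. Relationship to propagation formulas

Solutions of (2) with smooth coefficients and invertible noise are positive. The moment hierarchy of [1, Thm. 4] therefore cannot hold on any time interval for the last three rows of Proposition 1, whichever domain is chosen for the exponential coordinates. On $SU(2)^{(3)}$, even its first equation refers to an undefined mean. The rigid-body example of [1] lies in the first row and is not affected by this obstruction.

The sixth-moment assumption of [6] also fails on $TSO(n)$ for $n\ge4$, when the Gaussian inputs are jointly nondegenerate and the coordinate is a true logarithm. Indeed, $(X,V)\mapsto\exp X\exp V$ is a submersion at every $(X,0)$, and these points cover the group. The composed state consequently has a positive density.

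The heavy tail comes from states away from the center. For Brownian motion, the constant in our lower bounds is thus exponentially small in $1/t$. Our results do not contradict local expansions or the stopped equations of [4]. They show that, on the class as a whole, some truncation or further hypothesis is necessary. In the other direction, our upper bounds only establish convergence of the moment integrals. They do not assert that any propagation equation holds.

## V. Conclusion

Unimodularity and a surjective exponential map do not guarantee a mean or a covariance, even for Brownian motion at arbitrarily short times. For rapidly decaying densities, the moment order that they guarantee in dimension $N\ge6$ lies between $1/N$ and $9/(N-5)$. For semidirect products of a simply connected $s$-step nilpotent group with a compact group, it is exactly $3/s$. We have not determined the best constant in the first statement, or whether 9 and 12 are the smallest dimensions in which the covariance and the mean can fail.

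## Appendix

### A. Proof of Theorem 1

We bound $\ell$ by a power of a spectral gap, and then show that small gaps are unlikely.

*1) Coordinates.* Let $\mathfrak g=\mathfrak r\rtimes\mathfrak s$ be a Levi decomposition, with connected subgroups $\mathcal R$ and $S$. The ideal $\mathfrak n=[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices and acts as zero on every irreducible $\mathfrak g$-module. Choose an $\mathfrak s$-invariant complement $\mathfrak a$ of $\mathfrak n$ in $\mathfrak r$. Then $[\mathfrak s,\mathfrak a]=0$. A connected semisimple matrix group has finite center, so $F=S\cap\mathcal R$ is a finite central subgroup of $S$.

Let $\tilde{\mathcal R}$ be the universal cover of $\mathcal R$. The covering group $\hat G=\tilde{\mathcal R}\rtimes S$ of $G$ has global coordinates

$$\exp(\nu)\exp(A)\,\sigma,\qquad \nu\in\mathfrak n,\ A\in\mathfrak a,\ \sigma\in S,$$

in which Haar measure is $d\nu\,dA\,d\sigma$. Let $g$ denote the image in $G$, let $d_S$ be the distance from the identity in $S$, and put

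$$w\doteq(1+|\nu|)\,e^{|A|+d_S(\sigma)}.$$

We have $w\le Ce^{C\hat d}$, where $\hat d$ is the distance from the identity in $\hat G$. Indeed, the projection to $\mathfrak a\times S$ is a homomorphism and hence Lipschitz. Matrix norms grow at most exponentially with distance, and $\nu$ is a polynomial in the unipotent matrix $\exp\nu=g\sigma^{-1}\exp(-A)$.

Every $g$ has a lift with $\hat d=d(g)$. It is therefore enough to prove that, for some $a$,

$$\int\ell(g)^p\,w^{-a}\,d\nu\,dA\,d\sigma<\infty. \tag{5}$$

*2) A logarithm modulo $\mathfrak n$.* Fix representatives $\mathfrak j$ of the finitely many conjugacy classes of Cartan subalgebras of $\mathfrak s$. Write $\mathfrak j=\mathfrak j_c\oplus\mathfrak j_h$, where $\exp\mathfrak j_c$ is a compact torus and the roots are real on $\mathfrak j_h$. Choose a bounded set $\mathcal D\subset\mathfrak j_c$ with $\exp\mathcal D=\exp\mathfrak j_c$.

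Almost every $\sigma$ is conjugate to a regular element $\gamma$ of one of the corresponding Cartan subgroups $J$. The exponential map of $S/F=G/\mathcal R$ is surjective, so $\gamma=z\exp Z$ with $z\in F$ and $Z\in\mathfrak s$. Since $Ad(\gamma)Z=Z$ and $\gamma$ is regular, $Z\in\mathfrak j$. We may thus write

$$\sigma=x\gamma x^{-1},\qquad\gamma=z\exp Z,\qquad Z\in\mathcal D+\mathfrak j_h.$$

The eigenvalues of $Ad(\sigma)$ show that $|Z|\le C(1+d_S(\sigma))$.

For each $z\in F$, fix a factorization $z=\exp(\nu_z)\exp(A_z)$, and put $X\doteq A+A_z+Ad(x)Z$. Then $\exp X=\exp(A+A_z)z^{-1}\sigma$. Consequently,

$$g=\exp(\nu')\exp X,\qquad\nu'\in\mathfrak n,\qquad|\nu'|+\|Ad(\exp X)\|\le Cw^C.$$

On the composition factors of $\mathfrak g_{\mathbb C}$, the elements of $\mathfrak a\oplus\mathfrak j$ act by commuting operators. The eigenvalues of $ad_X$ are therefore the numbers $\chi(A+A_z+Z)$, where $\chi$ ranges over a fixed finite set of complex-valued linear forms. They are bounded by $Cw^C$, and one of them is zero.

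Let $\delta$ be the minimum of $1$ and the distances from the differences of these eigenvalues to $2\pi i\mathbb Z\setminus\{0\}$. It depends only on $(A,z,Z)$ and is positive almost everywhere.

*3) A bound in terms of $\delta$.* Solve (3) with $\nu'$ in place of $\nu$, and put $B=ad_{X+Y(u)}$ on $\mathfrak g$. By Lemma 1, the spectrum of $B$ is constant, and $\|e^B\|\le Cw^C$ for $u\le1$.

Let $\Omega$ be the union of the open discs of radius $\delta/3$ about the eigenvalues. If $\lambda$ is close to an eigenvalue, it is the only point of $\lambda+2\pi i\mathbb Z$ in $\overline\Omega$. The residue theorem then gives, for $\varphi$ holomorphic near $\overline\Omega$,

$$\varphi(B)=\frac1{2\pi i}\int_{\partial\Omega}\varphi(\zeta)\,e^\zeta(e^\zeta-e^B)^{-1}d\zeta.$$

For $\zeta\in\partial\Omega$ and each eigenvalue $\lambda$, the distance from $\zeta-\lambda$ to $2\pi i\mathbb Z$ is at least $\delta/3$. Hence $|e^\zeta-e^\lambda|\ge c\delta|e^\lambda|$. Since $\det e^B=1$, Cramer's rule gives

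$$\|(e^\zeta-e^B)^{-1}\|\le Cw^C\delta^{-N}.$$

The contour has length at most $C\delta$, and $|\psi(\zeta)|\le Cw^C/\delta$ on it. Taking $\varphi=\psi$ gives $\|\psi(B)\|\le Cw^C\delta^{-N}$. So (3) has a solution up to $u=1$, with $|Y(1)|\le Cw^C\delta^{-N}$.

Taking $\varphi(\zeta)=\zeta$ at $u=0$ bounds $\|ad_X\|$ by the same quantity. On $\mathfrak s$, the map $ad_X$ equals $ad_{Ad(x)Z}$, and the adjoint representation of $\mathfrak s$ is faithful. This bounds $|X|$ as well. We conclude that

$$\ell(g)\le Cw^C\delta^{-N}. \tag{6}$$

*4) Integration.* Put $D(\gamma)=|\det(1-Ad(\gamma))|_{\mathfrak s/\mathfrak j}|$. Weyl's integration formula expresses $\int_S\varphi\,d\sigma$ as a finite positive combination of the integrals

$$\int_JD(\gamma)\int_{S/J}\varphi(x\gamma x^{-1})\,dx\,d\gamma.$$

We use Harish-Chandra's boundedness theorem for invariant integrals [12], [13] in the following form. If $S$ is connected and semisimple with finite center, and $b$ is large enough, then

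$$\sup_{\gamma\in J\text{ regular}}D(\gamma)^{1/2}\int_{S/J}e^{-b\,d_S(x\gamma x^{-1})}dx<\infty.$$

His theorem applies to Schwartz functions on $S$, and $e^{-b\,d_S}$ is dominated by such a function for large $b$.

We also have $D(\gamma)^{1/2}e^{|Z|}\le Ce^{C\,d_S(x\gamma x^{-1})}$. By (6), for large $a$, the integral (5) is thus bounded by a finite sum, over $\mathfrak j$ and $z$, of multiples of

$$\int_{\mathfrak a}\int_{\mathcal D+\mathfrak j_h}\delta^{-Np}\,e^{-|A|-|Z|}\,dZ\,dA. \tag{7}$$

Each nonzero form $\chi-\chi'$ has a nonzero real or imaginary part. Hence $\delta^{-Np}$ is bounded by a constant plus finitely many terms $|L|^{-Np}$ or $\operatorname{dist}(L,2\pi\mathbb Z)^{-Np}$, where each $L$ is a nonconstant real affine function of $(A,Z)$. Since $Np<1$, the integral (7) converges. ∎

### B. Proof of Theorem 2

Use a $K$-invariant inner product with $\mathfrak k\perp\mathfrak n$, so that $\ell$ is invariant under conjugation by $K$. Weyl's formula reads

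$$\int_G\varphi\,dg=c\int_TD(\gamma)\int_K\int_{\mathfrak n}\varphi\big(x\exp(\nu)\gamma x^{-1}\big)\,d\nu\,dx\,d\gamma, \tag{8}$$

where $D(\gamma)=\prod_{\alpha\in\Phi}|\gamma^\alpha-1|$. Each root that is trivial on a resonant coset $\mathcal C$ contributes a factor that vanishes linearly in the normal coordinates. Therefore

$$\int_{\operatorname{dist}(\gamma,\mathcal C)<\varepsilon}D(\gamma)\,d\gamma\le C\varepsilon^{\kappa(\mathcal C)}. \tag{9}$$

Near a generic point of $\mathcal C$, the other factors are bounded below. So the reverse inequality holds for small $\varepsilon$, even if the integral is restricted to a fixed neighborhood of that point. Let $\mathcal B$ be the union of the resonant cosets.

*1) A logarithm on the torus.* We claim that there are constants $C_1$ and $\delta_0\le1$ with the following property. If $0<\delta\le\delta_0$ and $\operatorname{dist}(\gamma,\mathcal B)>C_1\delta$, then $\gamma=\exp X$ for some $X\in\mathfrak t$ with

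$$|X|\le C,\qquad\operatorname{dist}\big(\lambda(X),2\pi\mathbb Z\setminus\{0\}\big)\ge\delta\quad\text{for all }\lambda\in\Lambda. \tag{10}$$

Let $I=\{\lambda:|\gamma^\lambda-1|<\delta\}$. The homomorphism $T\to U(1)^I$ is a submersion onto a closed subtorus, and there are finitely many possible sets $I$. Thus $\gamma=\gamma'\exp Z$ with $\gamma'\in T_I$ and $|Z|\le C_1\delta$.

Since $\gamma'\notin\mathcal B$, it lies in the identity component of $T_I$. It has a bounded logarithm $X'$ in the Lie algebra of $T_I$. Put $X=X'+Z$. For $\lambda\in I$, we have $|\lambda(X)|=|\lambda(Z)|\le\pi$ if $\delta_0$ is small. For $\lambda\notin I$, we have $\operatorname{dist}(\lambda(X),2\pi\mathbb Z)\ge|\gamma^\lambda-1|\ge\delta$. This proves (10).

*2) Extension to $G$.* We next show that (10) implies

$$\ell(\exp(\nu)\gamma)\le C\left(\frac{1+|\nu|}{\delta}\right)^s\quad\text{for all }\nu\in\mathfrak n. \tag{11}$$

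Write $\mathfrak n=\mathfrak v_1\oplus\cdots\oplus\mathfrak v_s$, where $\mathfrak v_j$ is the orthogonal complement of the $(j+1)$st term of the lower central series in the $j$th. For $0<\varepsilon\le1$, define

$$|Y|_\varepsilon^2\doteq\sum_{j=1}^s\varepsilon^{2j}|Y_j|^2,\qquad Y_j\in\mathfrak v_j.$$

Since $[\mathfrak v_i,\mathfrak v_j]\subseteq\bigoplus_{l\ge i+j}\mathfrak v_l$, we have $|[Y,Y']|_\varepsilon\le C|Y|_\varepsilon|Y'|_\varepsilon$, uniformly in $\varepsilon$. The operator $O=Ad(\gamma)|_{\mathfrak n}$ is orthogonal in each of these norms.

The operator $O$ has at most $N$ eigenvalues. We can therefore choose $\eta\in[\delta/4,\delta/2]$ so that the circle $|\zeta-1|=\eta$ is at distance at least $c_1\delta$ from its spectrum, with $c_1$ depending only on $N$.

Solve (3), and put $B=ad_{X+Y(u)}|_{\mathfrak n}$, so that $e^B=e^{u\,ad_\nu}O$. Take $\varepsilon=c_2\delta/(1+|\nu|)$, which gives $|\nu|_\varepsilon\le c_2\delta$. For small $c_2$ and $u\le1$, we have $\|e^B-O\|_\varepsilon\le c_1\delta/2$. On the circle, it follows that

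$$\|(\zeta-e^B)^{-1}\|_\varepsilon\le\frac2{c_1\delta}.$$

The eigenvalues of $B$ are $i\lambda(X)$. If $e^{i\lambda(X)}$ is inside the circle, then $\operatorname{dist}(\lambda(X),2\pi\mathbb Z)\le\pi\eta/2<\delta$. By (10), this forces $|\lambda(X)|<\delta\le1$. With $\operatorname{Log}$ the principal scalar logarithm, we obtain

$$\psi(B)=\frac1{2\pi i}\oint_{|\zeta-1|=\eta}\frac{\operatorname{Log}\zeta-B}{\zeta-1}\,(\zeta-e^B)^{-1}d\zeta.$$

To check this, replace $B$ by a nonzero scalar $z$ near its spectrum. The residue at $\zeta=1$ is $\psi(z)$. If $e^z$ is inside the circle, its residue vanishes because $\operatorname{Log}e^z=z$.

The formula gives $\|\psi(B)\|_\varepsilon\le C(1+|Y|_\varepsilon)/\delta$. Substituting into (3),

$$|dY/du|_\varepsilon\le C(1+|Y|_\varepsilon).$$

By Gronwall's inequality, the solution exists up to $u=1$ and $|Y(1)|_\varepsilon\le C$. Thus $|Y(1)|\le C\varepsilon^{-s}$, which proves (11).

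Rapid decay gives $\rho(\exp(\nu)k)\le C_m(1+|\nu|)^{-m}$ for every $m$, uniformly in $k\in K$. If $\mathcal B$ is empty, (11) with $\delta=\delta_0$ shows that all moments are finite. Otherwise, take $\delta=\min\{\delta_0,\operatorname{dist}(\gamma,\mathcal B)/(2C_1)\}$. Then (8), (9) and (11) give

$$\mathbb P(\ell>R)\le C_m\int_{\mathfrak n}\big((1+|\nu|)R^{-1/s}\big)^\kappa(1+|\nu|)^{-m}d\nu\le CR^{-\kappa/s}.$$

This proves part 1.

*3) A lower bound near a resonant coset.* Fix $\gamma_0\in\mathcal B$. Let $\mathfrak m\subseteq\mathfrak n$ be the subalgebra fixed by $Ad(\gamma_0)$, and let $\Lambda_0$ be its set of weights. Put $\bar{\mathfrak m}=\mathfrak m/[\mathfrak m,\mathfrak m]$.

Choose a ball $\mathcal O\subset\mathfrak m$, as close to zero as needed, with the following property: for $\nu\in\mathcal O$, every weight component of the class $\bar\nu\in\bar{\mathfrak m}_{\mathbb C}$ has norm at least $c$. We claim that, for regular $\gamma$ near $\gamma_0$ and $\nu\in\mathcal O$,

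$$\ell(\exp(\nu)\gamma)\ge\frac{c}{\max_{\lambda\in\Lambda_0}|\gamma^\lambda-1|}. \tag{12}$$

A zero denominator means that no logarithm exists.

Write $\gamma=\gamma_0\exp Z$ with $Z$ small. Suppose that $g=\exp(\nu)\gamma=\exp(X+Y)$, with $X\in\mathfrak k$ and $Y\in\mathfrak n$. The operator $Ad(g)$ preserves $\mathfrak t\oplus\mathfrak m$. On the quotient it has the eigenvalues of $Ad(\gamma)$, none of which is $1$. Since it fixes $X+Y$, we have $X\in\mathfrak t$ and $Y\in\mathfrak m$.

Now $W=X-Z$ is a logarithm of $\gamma_0$. By (4), it acts nontrivially on $\mathfrak m$. The weights of the nilpotent algebra $\mathfrak m$ are sums of weights of $\bar{\mathfrak m}$. Hence some weight $\lambda$ of $\bar{\mathfrak m}$ has $\lambda(W)\in2\pi\mathbb Z\setminus\{0\}$, and so $|\lambda(X)|\ge\pi$.

Modulo $[\mathfrak m,\mathfrak m]$, the equation for $g$ becomes $\bar\nu=J_l(X)\bar Y$. Its $\lambda$ component gives

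$$c\le|\bar\nu_\lambda|=\frac{|\gamma^\lambda-1|}{|\lambda(X)|}\,|\bar Y_\lambda|\le C|\gamma^\lambda-1|\,|Y|,$$

which proves (12).

If the exponential map is surjective, (12) with $\gamma=\gamma_0$ shows that $\mathcal B$ contains no regular point. Applying this at a generic point, we find that a pair of roots $\pm\alpha$ is trivial on each resonant coset. Each coset also has positive codimension, so $\kappa\ge3$. This proves part 3.

For part 2, let $\gamma_0$ be a generic point of a coset $\mathcal C$ with $\kappa(\mathcal C)=\kappa$. The denominator in (12) is then at most $C\operatorname{dist}(\gamma,\mathcal C)$. For $V\in\mathfrak n\cap\mathfrak m^\perp$ and $\nu\in\mathfrak m$, define $\nu'$ by

$$\exp(\nu')\gamma=\exp(V)\exp(\nu)\gamma\exp(-V).$$

The differential of $(V,\nu)\mapsto\nu'$ at zero is $(1-Ad(\gamma))V+\nu$, which is invertible at $\gamma=\gamma_0$. For $\gamma$ near $\gamma_0$, this map is a diffeomorphism on a fixed ball, with Jacobian bounded below.

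Let $V$ be small and $\nu\in\mathcal O$. For each regular $\gamma$ near $\gamma_0$, we obtain a bounded set of $\nu'$, of volume at least $c$, on which $\ell(\exp(\nu')\gamma)\ge c/\operatorname{dist}(\gamma,\mathcal C)$. By (8) and the reverse of (9), a fixed compact set contains a subset of measure at least $c\varepsilon^\kappa$ on which $\ell\ge c/\varepsilon$. Positivity of $\rho$ completes the proof. ∎

### C. Proof of Theorem 3

For $k_0\in T$, let $\mathfrak z=\ker(Ad(k_0)-1)\subseteq\mathfrak k$. The map

$$\Theta(V,Z)=\exp(V)\,k_0\exp(Z)\exp(-V),\qquad V\in\mathfrak z^\perp,\ Z\in\mathfrak z,$$

is a diffeomorphism near $(0,0)$. Applied to jets whose constant terms are small, it gives a chart on $K^{(r)}$.

*1) Surjectivity.* The argument is the jet version of Rellich's diagonalization of analytic families [14]. Using $\Theta$, every element of $K^{(r)}$ is conjugate to $k_0\exp Z(\tau)$ for some $k_0\in T$ and some $Z\in\mathfrak z[\tau]$ with $Z_0=0$.

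Suppose $Z_0,\dots,Z_{j-1}\in\mathfrak t$, and that all coefficients of $Z$ lie in their common centralizer $\mathfrak l$ in $\mathfrak z$. Conjugation by an element of $\exp\mathfrak l$ moves $Z_j$ into $\mathfrak t$. Next, for $A\in\mathfrak l$, conjugation by $\exp(\tau^iA)$ changes $Z$ by

$$\tau^{i+j}[A,Z_j]+O(\tau^{i+j+1}).$$

Since $\mathfrak l=\ker(ad_{Z_j}|_{\mathfrak l})\oplus[Z_j,\mathfrak l]$, successive choices for $i=1,2,\dots$ move all later coefficients into the centralizer of $Z_j$ in $\mathfrak l$. All these conjugations fix $k_0$.

By induction we reach $Z\in\mathfrak t[\tau]$. If $k_0=\exp W$ with $W\in\mathfrak t$, then $k_0\exp Z=\exp(W+Z)$.

*2) The centralizer.* Now let $k_0$ be a generic point of a resonant coset $\mathcal C\subset T_I$ with $\kappa(\mathcal C)=\kappa=\kappa(K)$. Write $\mathfrak z=\mathfrak c\oplus\mathfrak z'$ and $\mathfrak t=\mathfrak c\oplus\mathfrak t'$, where $\mathfrak c$ is the center of $\mathfrak z$ and $\mathfrak z'$ is semisimple.

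The roots of $\mathfrak z$ are the roots trivial on $\mathcal C$. They include the nonzero elements of $I$ and vanish on the Lie algebra of $T_I$. So $\mathfrak c$ is that Lie algebra, and

$$\dim\mathfrak z'=\kappa.$$

By (4), the $\mathfrak t'$ component $W'$ of any logarithm $W\in\mathfrak t$ of $k_0$ satisfies $|W'|\ge c$.

*3) A rotating Cartan subalgebra.* Take a principal $\mathfrak{su}(2)$ in $\mathfrak z'$ [15]. It has a basis with $[e_1,e_2]=e_3$ and cyclic permutations, where $e_3\in\mathfrak t'$ is regular in $\mathfrak z'$ and $e_2$ has a nonzero component in every simple root space. In particular, $ad_{e_2}$ is injective on $\mathfrak t'$.

For $U\in\mathfrak z'$ near $e_3$, write $U=Ad(a(U))\,\Xi(U)$. Here $a(U)\in\exp\mathfrak z'$ and $\Xi(U)\in\mathfrak t'$ are smooth, $a(e_3)$ is the identity, and $\Xi(U)$ is close to $e_3$. The element $a(U)$ is determined up to a right factor in $\exp\mathfrak t'$.

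For a jet $U(\tau)$ with $U_0$ near $e_3$, let $M(U):\mathfrak t'\to\mathfrak z'$ be the coefficient of $\tau^r$ in $Ad(a(U(\tau)))|_{\mathfrak t'}$. It depends continuously on the jet. Consider

$$U^*(\tau)=e_3+\tau e_1=\sqrt{1+\tau^2}\;e^{\arctan(\tau)\,ad_{e_2}}e_3.$$

Then $M(U^*)$ is the coefficient of $\tau^r$ in $e^{\arctan(\tau)\,ad_{e_2}}$, restricted to $\mathfrak t'$.

On the eigenspace of $ad_{e_2}$ with eigenvalue $im$, this operator equals $\exp(m\operatorname{artanh}(i\tau))$. The Taylor coefficients of $\exp(m\operatorname{artanh}y)$ are all positive for $m>0$, and replacing $m$ by $-m$ changes only their signs. So the $r$th coefficient is nonzero whenever $m\ne0$. Since $ad_{e_2}$ is diagonalizable and injective on $\mathfrak t'$, the map $M(U^*)$ is injective. By continuity,

$$|M(U)W'|\ge c|W'|\quad\text{for all }W'\in\mathfrak t' \tag{13}$$

and all jets $U$ near $U^*$.

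*4) Jets with no short logarithm.* Fix a small $\beta>0$. For $0<\varepsilon<\beta$, consider the jets $Y\in\mathfrak z'[\tau]$ with

$$|Y_0-\varepsilon e_3|<\beta\varepsilon,\qquad|Y_1-e_1|<\beta,\qquad|Y_j|<\beta\quad(2\le j\le r). \tag{14}$$

Write $Y(\tau)=\varepsilon U(\tau/\varepsilon)$, so that $U_j=\varepsilon^{j-1}Y_j$. Then $U$ is close enough to $U^*$ for (13) to apply. Let $Z^c\in\mathfrak c[\tau]$ have all coefficients smaller than $\beta$, and put $g=k_0\exp(Z^c+Y)$.

Set $b(\tau)=a(U(\tau/\varepsilon))$ and $\xi(\tau)=\varepsilon\,\Xi(U(\tau/\varepsilon))$. Since $b$ commutes with $k_0$ and $Z^c$,

$$b^{-1}gb=k_0\exp(Z^c+\xi).$$

The right side is a jet in $T$, and its constant term is regular. Indeed, the roots of $\mathfrak z$ take small nonzero values on $\xi_0$. The other roots are nontrivial at $k_0$, and remain so when $\beta$ is small.

Let $X$ be any logarithm of $g$. Then $Ad(b^{-1})X$ is fixed by $Ad(b^{-1}gb)$. By regularity, $Ad(b^{-1}gb)-1$ is invertible on $\mathfrak t^\perp[\tau]$, so $Ad(b^{-1})X\in\mathfrak t[\tau]$.

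The difference $W=Ad(b^{-1})X-Z^c-\xi$ exponentiates to the constant jet $k_0$ in $T$. Hence $W$ is a constant logarithm of $k_0$. The coefficient of $\tau^r$ in $X$ is therefore

$$X_r=Z^c_r+Y_r+\varepsilon^{-r}M(U)W'.$$

By (13) and $|W'|\ge c$, we obtain $|X_r|\ge c\varepsilon^{-r}-C$. The constants do not depend on the logarithm chosen, so $\ell(g)\ge c\varepsilon^{-r}$ for small $\varepsilon$.

*5) Measure.* Finally, conjugate by $\exp V(\tau)$, where $V\in\mathfrak z^\perp[\tau]$ has coefficients smaller than $\beta$. This changes $\ell$ by at most a constant factor.

The parameters $(V,Z^c,Y)$ lie in a fixed compact subset of the chart $\Theta$. Among the constraints on them, only the one on $Y_0\in\mathfrak z'$ in (14) depends on $\varepsilon$. The resulting elements therefore have Haar measure at least $c\varepsilon^{\dim\mathfrak z'}=c\varepsilon^\kappa$, and they lie in a fixed compact subset of $K^{(r)}$. For a positive density,

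$$\mathbb P(\ell\ge c\varepsilon^{-r})\ge c\varepsilon^\kappa,$$

which is the stated bound. ∎

## References

[1] J. Ye, A. S. Jayaraman, and G. S. Chirikjian, "Uncertainty propagation on unimodular matrix Lie groups," arXiv:2312.03348, 2023.

[2] X. Pennec and V. Arsigny, "Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups," in *Matrix Information Geometry*. Springer, 2013.

[3] J. Ye and G. S. Chirikjian, "Uncertainty propagation and Bayesian fusion on unimodular Lie groups from a parametric perspective," arXiv:2401.03425, 2024.

[4] M. Arnaudon, M. Bénéfice, and A. Giremus, "Continuous-time filtering in Lie groups: estimation via the Fréchet mean of solutions to stochastic differential equations," arXiv:2504.13502, 2025.

[5] S. Khan, J. Ye, and G. S. Chirikjian, "Means of random variables in Lie groups," arXiv:2508.12030, 2025.

[6] X. M. C. Zhu, "Higher-order uncertainty propagation for correlated poses on matrix Lie groups," arXiv:2612.08074, 2026.

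[7] D. Ž. Djoković and K. H. Hofmann, "The surjectivity question for the exponential function of real Lie groups: a status report," *J. Lie Theory*, vol. 7, pp. 171–199, 1997.

[8] M. Wüstner, "On the surjectivity of the exponential function of solvable Lie groups," *Math. Nachr.*, vol. 192, pp. 255–266, 1998.

[9] S. G. Dani, "On the radicals of exponential Lie groups," arXiv:1605.07758, 2016.

[10] N. J. Higham, *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[11] N. Th. Varopoulos, L. Saloff-Coste, and T. Coulhon, *Analysis and Geometry on Groups*. Cambridge Univ. Press, 1992.

[12] Harish-Chandra, "Discrete series for semisimple Lie groups. II," *Acta Math.*, vol. 116, pp. 1–111, 1966.

[13] N. R. Wallach, *Real Reductive Groups I*. Academic Press, 1988, ch. 7.

[14] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966, ch. II.

[15] B. Kostant, "The principal three-dimensional subgroup and the Betti numbers of a complex simple Lie group," *Amer. J. Math.*, vol. 81, pp. 973–1032, 1959.
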